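# Fast Bandit Algorithms with the Optimal Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an adversarial bandit algorithm that takes constant worst-case time per round and has pseudo-regret $\sqrt{KT}+O(K\ln(2+T/K))$. Against adaptive adversaries, its leading constant is optimal among all algorithms as $K$ and $T/K$ grow. We also give an anytime version whose leading constant approaches $\sqrt2$.

## 1 Introduction

It is natural to ask how much regret a bandit algorithm must give up in order to be fast. For $K$ arms and $T$ rounds, Chewi et al. [1] obtained pseudo-regret $4\sqrt{KT\ln K}$ in $O(\log^2K)$ time per round. Sato and Ito [2] improved both quantities. Their implementations of EXP3 [3] take $O(1)$ expected time per round, with pseudo-regret $\sqrt{2KT\ln K}$ for a known horizon and $2\sqrt{KT\ln K}+K\sqrt{\ln K}$ for an unknown one.

Slower algorithms avoid the factor $\sqrt{\ln K}$ [4]. The smallest published leading terms that we know of are $\sqrt{2KT}$ for a known horizon [5, 6] and $2\sqrt{KT}$ for an unknown one [7]. The classical lower bound is $\frac1{20}\sqrt{KT}$ for $T\ge K$ [3].

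We work in the model of [2] and show that, for a known horizon and many arms, speed costs nothing even in the leading constant.

First, we propose an algorithm that changes at most one weight per round, runs in $O(1)$ expected time, and satisfies
$$\bar R_T\le\sqrt{KT}+O\big(K\ln(2+T/K)\big).$$
The leading term is smaller than that of [2] by a factor $\sqrt{2\ln K}$, and smaller than that of [5, 6] by a factor $\sqrt2$.

Second, we prove that every algorithm, regardless of its running time, can be forced to incur $(1-o(1))\sqrt{KT}$ as $K\to\infty$ and $T/K\to\infty$. This determines the minimax pseudo-regret asymptotically.

Third, we make the time bound hold in the worst case.

Finally, we treat an unknown horizon, where our leading constant comes arbitrarily close to $\sqrt2$. We do not claim that this constant is optimal.

Table 1 compares these results with earlier ones.

**Table 1.** Coefficient of $\sqrt{KT}$ in the pseudo-regret when $K$ and $T/K$ are large. Lower-order terms are omitted, and $\varepsilon>0$ is arbitrary.

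| Algorithm | Time per round | Known horizon | Anytime |
|---|---|---|---|
| Chewi et al. [1] | $O(\log^2K)$ expected | $4\sqrt{\ln K}$ | $4\sqrt{\ln K}$ |
| Sato and Ito [2] | $O(1)$ expected | $\sqrt{2\ln K}$ | $2\sqrt{\ln K}$ |
| Variants of INF [6, 7] | at least linear in $K$, as written | $\sqrt2$ | $2$ |
| **This paper (Sections 3, 5, 6)** | $O(1)$ worst-case | $1$ | $\sqrt2+\varepsilon$ |
| **Lower bound (Section 4)** | unrestricted | $1$ | $1$ |

## 2 Background: Adversarial Bandits and INF

### 2.1 Problem Setting

There are $K\ge2$ arms. In round $t$, the adversary fixes $\ell_t\in[0,1]^K$. The player then picks an arm $a_t$ and sees only $\ell_{t,a_t}$. As in [2], the adversary is adaptive: it knows the player's policy and the history $\mathcal H_{t-1}=(a_s,\ell_{s,a_s})_{s<t}$, and it may randomize. The pseudo-regret is
$$\bar R_T:=\max_k\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,k})\Big].$$
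Let $R^*(K,T)$ be the infimum over players of the supremum over adversaries of $\bar R_T$.

### 2.2 The INF Algorithm

INF [4], in the form also called Tsallis-INF [7], plays arm $j$ with probability $A/\theta_j^2$. Here $A$ plays the role of an inverse squared learning rate, and $\theta_j$ is the estimated cumulative loss of arm $j$ minus a common offset. The offset is recomputed in each round so that the probabilities sum to one. This changes all $K$ weights by different factors, so the samplers of [2] do not apply directly.

The bounds of [6, 7] subtract a baseline of about $1/2$ from the observed loss to reduce variance. We borrow the idea of a baseline. We also adjust the sampling distribution together with the estimator, an idea that appears in other forms in [8, 9].

### 2.3 Computational Model

As in [2], we use a RAM in which real arithmetic, rounding and drawing a uniform random number take unit time.

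Section 3 uses the data structure of Matias et al. [10]. It stores $K$ weights and supports two operations, each in $O(1)$ expected time: changing one weight, and drawing an index with probability proportional to its weight. The worst-case implementation in Section 5 and all the regret proofs are self-contained.

## 3 Constant-Time INF

### 3.1 Proposed Method

The method rests on two ideas.

1. **Normalization by the baseline.** We keep no common offset. The probabilities depend linearly on a baseline $\nu\in[0,1]$, and we choose $\nu$ to normalize them.
2. **An increasing learning rate.** We lower $A$ by $1/4$ per round. The resulting drop in the potential pays for the variance of the estimator.

The state is a positive vector $\theta\in\mathbb R^K$. Write
$$v_j:=1/\theta_j,\qquad V:=\sum_jv_j,\qquad Q:=\sum_jv_j^2 .$$
Given a parameter $A\ge1$ and a baseline $\nu\in[0,1]$, define
$$x_j:=Av_j^2+(2\nu-1)v_j+\frac1A,\qquad Z:=\sum_jx_j=AQ+(2\nu-1)V+\frac KA. \tag{1}$$
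A round with parameter $A$ has three steps.

1. Solve the linear equation $Z=1$ for $\nu$, and clip the solution to $[0,1]$. Thus
$$Z>1\ \Rightarrow\ \nu=0,\qquad Z<1\ \Rightarrow\ \nu=1. \tag{2}$$
2. Let $\hat Z:=\max\{1,Z\}$, and select arm $j$ with probability $p_j:=x_j/\hat Z$. With the remaining probability, *pass*: play arm 1 and leave the state unchanged.
3. If arm $j$ was selected, play it, observe $\ell_j$, and set
$$\theta_j\leftarrow\theta_j+\frac{\ell_j-\nu}{x_j}. \tag{3}$$

For a known horizon, round $t$ uses the parameter $A_t$ below, and we initialize $\theta$ from $A_0$:
$$A_t:=K+\frac{T-t}4,\qquad \theta_{1,j}:=\sqrt{KA_0}. \tag{4}$$

To see where (1) comes from, put $z=\ell_j-\nu$. The expected change of $Av_j$ is roughly $-Av_j^2z+v_jz^2$. Since $\ell_j^2\le\ell_j$, we have $z^2\le\nu(1-\nu)+(1-2\nu)z$. The middle term of $x_j$ absorbs the part that is linear in $z$. What remains is at most $v_j/4$ for every $\nu$, so $\nu$ is free to be used for normalization.

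Each round takes $O(1)$ expected time. Only one $v_j$ changes, so $V$ and $Q$ are updated in constant time. Let $e_j:=Av_j^2+1/A$. Since $v_j\le e_j/2$, we have $e_j/2\le x_j\le3e_j/2$. We propose $j$ with probability proportional to $e_j$, by mixing the uniform distribution with the sampler of [10] for the weights $v_j^2$. We accept with probability $2x_j/(3e_j)\ge1/3$. Code 1 gives the whole algorithm.

```python
A = K + T / 4
v = np.full(K, 1 / np.sqrt(K * A))
V, Q = v.sum(), (v**2).sum()
sampler = DynamicSampler(v**2)

for t in range(T):
    # 1. Baseline
    A -= 1 / 4
    nu = np.clip(0.5 + (1 - A*Q - K/A) / (2*V), 0, 1)
    Z = A*Q + (2*nu - 1)*V + K/A

    # 2. Selection
    if rand() >= Z:                      # pass
        observe(0)
        continue
    while True:                          # at most 3 trials on average
        j = sampler.sample() if rand()*(A*Q + K/A) < A*Q else randint(K)
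        e = A*v[j]**2 + 1/A
        x = e + (2*nu - 1)*v[j]
        if 1.5 * e * rand() < x:
            break

    # 3. Update of one weight
    new = 1 / (1/v[j] + (observe(j) - nu)/x)
    V, Q = V + new - v[j], Q + new**2 - v[j]**2
    v[j] = new
    sampler.update(j, new**2)
```

**Code 1.** Constant-time INF. `DynamicSampler` is the structure of [10], and `observe(j)` plays an arm and returns its loss.

### 3.2 Analysis

**Notation.** Primes denote values after a round, and $a$ is the arm played. In statements about one round, expectations are conditional on the past and on the loss vector $\ell$ of that round.

**Proposition 3.1.** *A round with parameter $A\ge1$ keeps $\theta$ positive and has the following properties.*

- **(P1)** *For every arm $k$,*
$$\mathbb E\big[\ell_a-\ell_k+(\theta_k'-\theta_k)+A(V'-V)\big]\le\frac V4+\frac KA .$$
- **(P2)** *At most one $v_j$ changes, and by at most $4/(3A)$.*
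- **(P3)** *If $V'>V$, then $V'\le3\sqrt{K/A}$.*
- **(P4)** *If $\nu=0$, then $V'\le V$ and $A\,\mathbb E[V'-V]\le K/A-\min_j\ell_j$.*

*Proof.* Fix an arm $j$, and put
$$n:=Av_j,\qquad X:=Ax_j=n^2+(2\nu-1)n+1,\qquad z=z_j:=\ell_j-\nu .$$
For every $z\in[-\nu,1-\nu]$, including $z=0$,
$$X+zn\ge n^2-n+1\ge\tfrac34\max\{1,n^2\}. \tag{5}$$
Hence $x_j>0$, and (3) multiplies $\theta_j$ by $(X+zn)/X>0$. Let $\delta_j$ be the change in $v_j$ when $j$ is selected. Then
$$A\delta_j=-\frac{zn^2}{X+zn},$$
and (P2) follows from (5).

Inequality (5) also gives $Z\ge\frac34AQ$, so
$$V\le\sqrt{KQ}\le\sqrt{\frac{4KZ}{3A}}. \tag{6}$$
If $V$ increases, then $\nu>0$, and so $Z\le1$ by (2). Now (6) and (P2) give (P3).

Next we prove
$$x_j(z_j+A\delta_j)\le\nu(1-\nu)v_j+\frac1A. \tag{7}$$
The left side equals $F(z)/A$, where
$$F(z):=Xz\Big(1-\frac{n^2}{X+zn}\Big).$$
The function $z/(X+zn)$ is concave on $[-\nu,1-\nu]$, so $F$ is convex there. It therefore suffices to check the endpoints.

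At $z=1-\nu$, we have $X+zn=n^2+\nu n+1\ge X$. Thus
$$F(1-\nu)=(1-\nu)(\nu n+1)\frac X{X+zn}\le\nu(1-\nu)n+1 .$$
At $z=-\nu$, put $Y:=X-\nu n=n^2-(1-\nu)n+1$. Since $(1-\nu)n^2-n\le Y$,
$$
\begin{aligned}
F(-\nu)&=\nu\big((1-\nu)n-1\big)\Big(1+\frac{\nu n}Y\Big)\\
&=\nu(1-\nu)n-\nu+\nu^2\,\frac{(1-\nu)n^2-n}Y\ \le\ \nu(1-\nu)n .
\end{aligned}
$$
This proves (7). Summing over $j$ and using $\hat Z\ge1$, we obtain
$$\sum_jp_jz_j+A\,\mathbb E[V'-V]\le\nu(1-\nu)V+\frac KA. \tag{8}$$

A pass is possible only if $\nu=1$, in which case $z_1\le0$. Therefore $\mathbb E[\ell_a]-\nu\le\sum_jp_jz_j$.

Moreover, $\mathbb E[\theta_k'-\theta_k]=z_k/\hat Z\le z_k$, because $\hat Z>1$ forces $\nu=0$ and hence $z_k\ge0$. Adding these two inequalities gives
$$\mathbb E[\ell_a-\ell_k+\theta_k'-\theta_k]\le\sum_jp_jz_j .$$
Together with (8) and $\nu(1-\nu)\le1/4$, this proves (P1).

Finally, if $\nu=0$, then $z_j=\ell_j\ge0$ and $\sum_jp_j=1$. So $V$ cannot increase, and (8) gives (P4). ∎

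**Theorem 3.2.** *For all $K\ge2$ and $T\ge1$, the algorithm with parameters (4) takes $O(1)$ expected time per round and satisfies*
$$\bar R_T\le\sqrt{K(T+4K)}+4K\ln\Big(1+\frac T{4K}\Big)+1 .$$

*Proof.* Fix $k$, and let $\Psi_t:=\theta_{t,k}+A_{t-1}V_t>0$. Since $A_{t-1}=A_t+1/4$,
$$\Psi_{t+1}-\Psi_t=(\theta_{t+1,k}-\theta_{t,k})+A_t(V_{t+1}-V_t)-\frac{V_t}4 .$$
By (P1),
$$\mathbb E[\ell_{t,a_t}-\ell_{t,k}+\Psi_{t+1}-\Psi_t]\le K/A_t. \tag{9}$$
Summing gives $\bar R_T\le\Psi_1+\sum_tK/A_t$. Here $\Psi_1=2\sqrt{KA_0}=\sqrt{K(T+4K)}$, and
$$\sum_{t=1}^T\frac K{A_t}=\sum_{i=0}^{T-1}\frac K{K+i/4}\le1+4K\ln\Big(1+\frac T{4K}\Big).\qquad∎$$

### 3.3 Removing the Lower-Order Terms

The lower-order terms come from making (1) linear in $\nu$. They disappear if running time is ignored.

**Proposition 3.3.** *For all $K\ge2$ and $T\ge1$, we have $R^*(K,T)\le\sqrt{KT}$.*

*Proof.* For $A>0$ and $n=Av_j$, replace (1) by $x_j:=X/A$, where $X$ is the larger root of
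$$\big(X+(1-\nu)n\big)(X-\nu n)=n^2X. \tag{10}$$
This root is continuous in $\nu$. It exceeds $\nu n$ when $\nu>0$, and it equals $\max\{0,n^2-n\}$ when $\nu=0$. By the intermediate value theorem, some $\nu\in[0,1]$ satisfies (2) with $Z=\sum_jx_j$. Run Steps 2 and 3 with this $\nu$.

If $X>0$, then $X+zn>0$ on $[-\nu,1-\nu]$, so $\theta_j$ stays positive. Equation (10) gives $F(1-\nu)=F(-\nu)=\nu(1-\nu)n$, so (7) holds without the term $1/A$.

If $X=0$, then $\nu=0$ and the arm is not played. It contributes nothing to the left side of (8), and $\theta_j'-\theta_j=0\le z_j$.

Thus (P1) holds without the term $K/A$. Take $A_t=\alpha+(T-t)/4$ with $\alpha>0$, and $\theta_{1,j}=\sqrt{KA_0}$. The proof of Theorem 3.2 gives $\bar R_T\le\sqrt{K(T+4\alpha)}$. Let $\alpha\to0$. ∎

## 4 Optimality of the Regret Constant

The lower bound hides a good arm and tracks $\sum_j\sqrt{q_j}$, where $q$ is the posterior distribution of that arm. Lattimore and Szepesvári [5] used this potential for an upper bound, building on the analysis of Thompson sampling by Russo and Van Roy [11].

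Our adversary makes the one-round inequality behind that upper bound nearly tight. It raises the loss of each arm that is played with more than its posterior probability, which forces the player to stay close to Thompson sampling. It also gives the hidden arm an advantage that is larger when that arm's posterior probability is smaller.

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$, $K\ge\varepsilon^{-4}$ and $T\ge\varepsilon^{-7}K$. For every player, there is an adversary such that*
$$\bar R_T\ge(1-11\varepsilon)\sqrt{KT}.$$

*Proof.* Draw a hidden arm $J$ uniformly at random, and define
$$q_{t,j}:=\Pr(J=j\mid\mathcal H_{t-1}),\qquad \pi_{t,j}:=\Pr(a_t=j\mid\mathcal H_{t-1}),\qquad S_t:=\sum_j\sqrt{q_{t,j}}\le\sqrt K .$$
The probability of a history is the product of a factor determined by the player and a factor determined by the adversary. Hence $\pi_t$ depends only on the policy and the history. Given the history, $a_t$ is independent of $(J,\ell_t)$. The posterior $q_t$ is determined by the construction in earlier rounds, so the adversary can compute both vectors.

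**The adversary.** Put
$$\kappa:=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2,\qquad m_t:=T-t+1,\qquad \sigma_t:=\frac1{\sqrt{\kappa m_t}} .$$
In rounds with $m_t<\varepsilon T$, all losses are zero. Consider any other round, and drop the index $t$. Then $m\ge\varepsilon^{-6}K$, so $\sigma\sqrt K\le\varepsilon^3$.

Call arm $j$ *active* if
$$\frac{\varepsilon^2}K\le q_j\le\frac1{\varepsilon^2K}\qquad\text{and}\qquad\pi_j\le(1+\varepsilon)q_j .$$
Let $\Delta_j:=\sigma/\sqrt{q_j}$ for active arms and $\Delta_j:=0$ otherwise. Then $\Delta_j\le\varepsilon^2$. Let $\mu_j:=\frac12+\varepsilon\,\mathbb I[\pi_j>q_j]$.

Given $J$ and the history, the losses are independent Bernoulli variables, and arm $j$ has mean
$$\mu_j-\Delta_j\big(\mathbb I[J=j]-q_j\big)\in(0,1).$$
Given the history alone, this mean is $\mu_j$.

**Regret in one round.** Let $d:=\sum_j(\pi_j-q_j)_+$. Then
$$
\begin{aligned}
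\mathbb E[\ell_a-\ell_J\mid\mathcal H_{t-1}]&=\sum_j(\pi_j-q_j)\mu_j+\sum_j\Delta_jq_j(1-q_j)\\
&=\varepsilon d+\sigma\sum_{j\text{ active}}\sqrt{q_j}\,(1-q_j).
\end{aligned}
$$
We bound the contribution of the inactive arms to $S$.

- Arms with $q_j<\varepsilon^2/K$ contribute at most $\varepsilon\sqrt K$.
- Arms with $q_j>1/(\varepsilon^2K)$ satisfy $\sqrt{q_j}\le\varepsilon\sqrt K\,q_j$. They contribute at most $\varepsilon\sqrt K$.
- Arms with $\pi_j>(1+\varepsilon)q_j$ have total posterior mass at most $d/\varepsilon$. They contribute at most $\sqrt{Kd/\varepsilon}\le\sqrt K\big(\varepsilon+d/(4\varepsilon^2)\big)$.

Active arms have $q_j\le\varepsilon$, so the factors $1-q_j$ reduce the sum by at most $\varepsilon\sqrt K$. Since $\sigma\sqrt K\,d/(4\varepsilon^2)\le\varepsilon d$, we conclude that
$$\mathbb E[\ell_a-\ell_J\mid\mathcal H_{t-1}]\ge\sigma\big(S-4\varepsilon\sqrt K\big). \tag{11}$$

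**Decay of the potential.** Suppose arm $j$ is played. By Bayes' rule, $q_k'=q_k(1+y_k)$, where
$$y_k:=-\Delta_j\big(\mathbb I[k=j]-q_j\big)\xi,\qquad \xi:=\frac{\ell_j-\mu_j}{\mu_j(1-\mu_j)} .$$
Given the history and $a=j$, we have $\mathbb E\xi=0$, $|\xi|\le4$ and
$$\mathbb E\xi^2\le\frac4{1-4\varepsilon^2}\le\frac4{1-\varepsilon}.$$
In particular, $|y_k|\le4\varepsilon^2\le\varepsilon$. For $|y|\le\varepsilon$,
$$\sqrt{1+y}=1+\frac y2-\frac{y^2}{2(1+\sqrt{1+y})^2}\ge1+\frac y2-\frac{y^2}{8(1-\varepsilon)} .$$
It follows that
$$\mathbb E[S'\mid\mathcal H_{t-1},a=j]\ge S-\frac{\Delta_j^2}{2(1-\varepsilon)^2}\big(\sqrt{q_j}+q_j^2\sqrt K\big).$$
For active $j$, we have $q_j^{3/2}\sqrt K\le1/(\varepsilon^3K)\le\varepsilon$ and $\pi_j\Delta_j^2\le(1+\varepsilon)\sigma^2$. Averaging over $j\sim\pi$ gives
$$\mathbb E[S'\mid\mathcal H_{t-1}]\ge S\Big(1-\frac{\kappa\sigma^2}2\Big)=S\Big(1-\frac1{2m}\Big)\ge S\sqrt{\frac{m-1}m}.$$
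Since $S_1=\sqrt K$, induction yields $\mathbb E S_t\ge\sqrt{Km_t/T}$ whenever $m_t\ge\varepsilon T$.

**Summation.** At least $(1-\varepsilon)T$ rounds satisfy $m_t\ge\varepsilon T$. Also, $\sum_t\sigma_t\le2\sqrt T$ and $\kappa^{-1/2}\ge1-2\varepsilon$. By (11),
$$\mathbb E\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,J})\ge(1-\varepsilon)T\sqrt{\frac K{\kappa T}}-8\varepsilon\sqrt{KT}\ge(1-11\varepsilon)\sqrt{KT}.$$
For some $k$, the same bound holds conditionally on $J=k$. The adversary that uses the same functions $q_t,\pi_t$ of the history, with $J$ fixed to this $k$, proves the theorem. ∎

Combining this with Proposition 3.3 determines the minimax constant.

**Corollary 4.2.** *For all $K\ge2$ and $T\ge1$,*
$$1-11\max\big\{K^{-1/4},(K/T)^{1/7}\big\}\ \le\ \frac{R^*(K,T)}{\sqrt{KT}}\ \le\ 1 .$$

*Proof.* Let $\varepsilon$ be the maximum in the display. If $\varepsilon\le1/4$, apply Theorem 4.1. Otherwise the left side is negative and the lower bound is trivial. The upper bound is Proposition 3.3. ∎

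The lower bound relies on the adaptivity that the model of [2] allows. Against an oblivious adversary, our upper bounds still hold, but the optimal constant may be smaller.

## 5 From Expected Time to Worst-Case Time

Code 1 has no deterministic bound on the length of a round. We now make rejection so unlikely that we can give up after four trials. The key is (P2): on a suitable integer scale, the square root of each weight moves by only $O(1)$ per round.

### 5.1 Sampling in Proportion to Squares

As in [10], we group items of similar weight.

**Proposition 5.1.** *Let $1\le B\le U$ be integers. Integers $N_1,\dots,N_K\in[0,U]$ can be maintained under changes by $\pm1$, together with a number $M$ satisfying*
$$\sum_jN_j^2\le M\le\sum_jN_j^2+B\sum_jN_j+\frac{9U^2}B .$$
*When $M>0$, a query returns $j$ with probability $N_j^2/M$ and otherwise fails. Changes and queries take $O(1)$ worst-case time. Construction takes $O(K+U+\sum_jN_j)$ time.*

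*Proof.* Represent arm $j$ by the tokens $(j,i)$ for $1\le i\le N_j$. Token $(j,i)$ has weight $2i-1$, so the tokens of arm $j$ have total weight $N_j^2$.

Put token $(j,i)$ in class $c=\lceil(2i-1)/B\rceil$ and give it a slot of length $cB\le3U$. There are at most $3U/B$ classes. Each class keeps its tokens in an array, which we view as a line of consecutive slots.

Cover each line by the least possible number of consecutive cells of length $3U$. A global array lists all cells by class and position. Let $M$ be their total length. Each slot wastes less than $B$, and the last cell of each class wastes less than $3U$. This gives the bounds on $M$.

A query draws a uniform cell and a uniform point in it. One division locates the corresponding slot. If the slot holds a token $(j,i)$ and the point lies in its first $2i-1$ units, the query returns $j$. Otherwise it fails.

A change adds or removes one token and at most one cell. We insert at the end of an array, and delete by moving the last entry into the vacated position. With pointers to the positions of tokens and cells, both operations take constant time. The structure is built by inserting tokens one at a time. ∎

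### 5.2 Application to the Proposed Method

Call a round *idle* if the player plays arm 1 and leaves $\theta$ unchanged because sampling has failed.

**Proposition 5.2.** *Suppose $V_1\le3$, and the rounds are divided in advance into periods, each with a scale $\Lambda\ge K$, such that:*

- *$\Lambda\le A_t\le\rho\Lambda$ throughout the period;*
- *consecutive scales differ by a factor of at most two;*
- *each period other than the first and last has at least $\Lambda$ rounds.*

*Then the method can be modified to take $O(1)$ worst-case time per round, with an absolute constant. Given the past, a round is idle with probability $O(\rho^4K/\Lambda)$. Conditionally on not being idle, it keeps $\theta$ positive and satisfies (P1)–(P4).*

*Proof.* In a period of scale $\Lambda$, use Proposition 5.1 with
$$U:=\lceil3\sqrt\Lambda\rceil+1,\qquad B:=\lceil(\Lambda/K)^{1/4}\rceil,\qquad N_j:=\min\{U,\lceil\Lambda v_j\rceil+1\}.$$
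Also keep a doubly linked list of the *heavy* arms, those with $v_j>3/\sqrt\Lambda$.

**Rounds with a heavy arm.** Play a heavy arm $j$ deterministically, and set $v_j\leftarrow v_j-\ell_j/A$. Since $v_j>3/\sqrt A$, we have $Av_j^2-v_j\ge1$. So $v_j$ stays positive, and
$$\theta_j'-\theta_j=\frac{\ell_j}{Av_j^2-\ell_jv_j}\le\ell_j,\qquad A(V'-V)=-\ell_j .$$
The left side of (P1) is therefore at most zero for every $k$. Properties (P2)–(P4) are immediate.

**Rounds without a heavy arm.** Now $\Lambda v_j+1\le N_j\le\Lambda v_j+2$. Hence
$$x_j\le A(v_j+1/A)^2\le AN_j^2/\Lambda^2 .$$
Put $\bar Z:=AM/\Lambda^2\ge Z$ and $D:=\bar Z+\hat Z-Z$.

A trial returns "pass" with probability $(\hat Z-Z)/D$. Otherwise it queries the structure and accepts a returned arm $j$ with probability $x_j\Lambda^2/(AN_j^2)$. Thus a trial returns arm $j$ with probability $x_j/D$. Conditionally on success, its outcome has exactly the distribution of Step 2 in Section 3.1. It fails with probability at most $(\bar Z-Z)/\hat Z$.

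Using $Z\ge AQ-V$ and $N_j^2-\Lambda^2v_j^2\le4N_j$, we get
$$\bar Z-Z\le V+\frac\rho\Lambda\Big((B+4)(\Lambda V+2K)+\frac{9U^2}B\Big).$$
By (6), $V\le2\hat Z\sqrt{K/\Lambda}$. The right side is therefore $O\big(\rho(K/\Lambda)^{1/4}\big)\hat Z$.

We make up to four independent trials and use the first success. If all fail, the round is idle, which happens with probability $O(\rho^4K/\Lambda)$. Otherwise Proposition 3.1 applies.

**Maintenance.** By (P2), a round changes at most one $N_j$, and by $O(1)$. By (P3) and $A_t\ge K$, we always have $V\le3$. The structure and heavy list for the next period therefore take $O(\Lambda)$ operations to build.

We build them in the background, following the double buffering of [2]. A pointer moves through the arms and raises each new counter to its current target. Updates to arms already reached are applied to both structures. Each round adds only $O(1)$ work, so a sufficiently large constant number of steps per round completes the construction within $\Lambda$ rounds. The structures for the first two periods are built before play begins. ∎

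**Corollary 5.3.** *For a known horizon, pseudo-regret*
$$\bar R_T\le\sqrt{KT}+O\big(K\ln(2+T/K)\big)$$
*is achievable in $O(1)$ worst-case time per round, after $O(K+\sqrt{KT})$ preprocessing.*

*Proof.* Use (4). Let a period consist of the rounds with $A_t\in[\Lambda,2\Lambda)$, where $\Lambda=2^iK$. Proposition 5.2 applies with $\rho=2$. Since $V_1=\sqrt{K/A_0}\le1$, preprocessing takes $O(K+\sqrt{KA_0})$ time.

In an idle round, the expression inside the expectation in (9) is at most one. Such a round has probability $O(K/A_t)$. Thus (9) holds with $O(K/A_t)$ on the right, and we sum as in Theorem 3.2. ∎

## 6 Making the Algorithm Anytime

The schedule (4) depends on $T$. Without the horizon, we instead choose $A_t$ as a steeply increasing function of $V_t$. This acts as a soft barrier near $V_t=\sqrt{2K/t}$. Barriers on a sum of reciprocals come from Batson et al. [12], and Allen-Zhu et al. [13] related them to square-root regularization.

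### 6.1 Proposed Method

Fix $0<\varepsilon\le1/4$, and define
$$t_0:=\lceil300K/\varepsilon^5\rceil,\qquad s_t:=t+t_0,\qquad\varphi_t:=\sqrt{2K/s_t},\qquad r_t:=V_t/\varphi_t .$$
Let $g(r)$ be $1+(r-1)/\varepsilon$ clipped to $[\varepsilon,1+2\varepsilon]$. We use
$$A_t:=\frac{s_t}2\min\{g(r_t),1+\varepsilon\},\qquad\theta_{1,j}:=\sqrt{Kt_0}.$$
We feed the method the losses $\tilde\ell_{t,j}:=\varepsilon+(1-\varepsilon)\ell_{t,j}$. Because these are at least $\varepsilon$, they push $V_t$ down when it is above the barrier.

The periods are given by $s_t\in[2^it_0,2^{i+1}t_0)$, with scale $\Lambda=\varepsilon2^it_0/2$. Proposition 5.2 applies with $\rho=3/\varepsilon$, and preprocessing takes $O(K/\varepsilon^2)$ time.

### 6.2 Analysis

**Theorem 6.1.** *This algorithm takes $O(1)$ worst-case time per round. For all $K\ge2$, and for all $T\ge1$ simultaneously,*
$$\bar R_T\le\big(\sqrt2+O(\varepsilon)\big)\sqrt{KT}+O\Big(\varepsilon^{-3}\sqrt{T/K}+\varepsilon^{-5}K\ln(2+T/K)\Big).$$
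*All implied constants, including the one in the running time, are absolute.*

*Proof.* We have $A_t\ge\varepsilon s_t/2$ and $V_1=\sqrt{K/t_0}$. By (P3), in every round,
$$V_t\le3\sqrt{\frac{2K}{\varepsilon t_0}}\le\frac{\varepsilon^2}4,\qquad\frac K{A_t}\le\frac\varepsilon2. \tag{12}$$
Let $h(r):=\int_0^rg$. Fix an arm $k$, and define
$$G(s,V):=\sqrt{\frac{Ks}2}\;h\Big(V\sqrt{\frac s{2K}}\Big),\qquad\Psi_t:=\theta_{t,k}+G(s_t-1,V_t)>0 .$$
We bound the change in $G$ caused first by the clock and then by the update. We drop the index $t$ and write $g,h$ for $g(r_t),h(r_t)$.

**The clock.** We have $\partial_sG=\frac V4\big(h(r)/r+g(r)\big)$ at $r=V\sqrt{s/(2K)}$. This is nondecreasing in $s$, since $h$ is convex and $h(0)=0$. Hence
$$G(s,V)-G(s-1,V)\le\frac\varphi4(h+rg)\le V. \tag{13}$$

**The update.** The derivative $\partial_VG=sg/2$ is Lipschitz in $V$ with constant $s/(2\varepsilon\varphi)$. By (P2), $|V'-V|\le8/(3\varepsilon s)$. Therefore
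$$G(s,V')-G(s,V)\le\frac{sg}2(V'-V)+\frac2{\varepsilon^3\sqrt{Ks}}. \tag{14}$$

Condition on the round not being idle. Combining (P1), (13) and (14) gives
$$\mathbb E[\tilde\ell_a-\tilde\ell_k+\Psi'-\Psi]\le\Gamma+\frac KA+\frac2{\varepsilon^3\sqrt{Ks}}, \tag{15}$$
where
$$\Gamma:=\frac\varphi4(r+h+rg)+\Big(\frac{sg}2-A\Big)\mathbb E[V'-V].$$

**Bounding $\Gamma$.** If $g\le1+\varepsilon$, the second term of $\Gamma$ is zero. If $g>1+\varepsilon$, then $r>1$, and (12) gives
$$AQ-V\ge\frac{AV^2}K-V=(1+\varepsilon)r^2-V>1 .$$
In that case $\nu=0$, so the second term is nonpositive by (P4). We now distinguish two cases.

*Case 1: $g<1+2\varepsilon$.* Then $r<1+2\varepsilon^2$. Since the function $g$ equals $\varepsilon$ on $[0,1-\varepsilon]$,
$$h\le\varepsilon+(1+2\varepsilon)(\varepsilon+2\varepsilon^2)\le4\varepsilon .$$
Hence $r+h+rg\le2+8\varepsilon$, and $\Gamma\le(1+4\varepsilon)\varphi/2$.

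*Case 2: $g=1+2\varepsilon$.* Since $h\le rg$ and $g\le3/2$, the first term of $\Gamma$ is at most $V\le\varepsilon^2/4$. By (P4) and (12), the second term is at most
$$\frac\varepsilon{1+\varepsilon}\Big(\frac KA-\varepsilon\Big)\le-\frac{\varepsilon^2}4 .$$
So $\Gamma\le0$.

In both cases, $\Gamma\le(1+4\varepsilon)\varphi/2$.

**Summation.** A round is idle with probability $O(\varepsilon^{-5}K/s_t)$. In that event, (12) and (13) show that the expression inside the expectation in (15) is at most two. Also, $\Psi_1\le2\sqrt{Kt_0}$ and $\sum_{t\le T}\varphi_t/2\le\sqrt{2KT}$. Summing over the rounds and using $\tilde\ell_a-\tilde\ell_k=(1-\varepsilon)(\ell_a-\ell_k)$, we obtain
$$(1-\varepsilon)\bar R_T\le2\sqrt{Kt_0}+(1+4\varepsilon)\sqrt{2KT}+\frac4{\varepsilon^3}\sqrt{\frac TK}+O\Big(\frac K{\varepsilon^5}\ln\Big(1+\frac T{t_0}\Big)\Big).$$
Dividing by $1-\varepsilon$ proves the theorem. ∎

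With $\varepsilon=1/4$, and the trivial bound $\bar R_T\le T$ for $T\le K$, Theorem 6.1 gives $O(\sqrt{KT})$ for all $K$ and $T$. For general $\varepsilon$, it gives $(\sqrt2+O(\varepsilon))\sqrt{KT}$ whenever $K\ge\varepsilon^{-4}$ and $T\ge\varepsilon^{-14}K$.

We have not optimized the lower-order terms. When $K$ or $T/K$ is small, the bounds of [2, 7] can be numerically smaller.

## 7 Conclusion

We showed that the minimax pseudo-regret against adaptive adversaries is asymptotic to $\sqrt{KT}$ as $K$ and $T/K$ grow, and that it is attained in constant worst-case time per round. For an unknown horizon, the same running time allows a leading constant arbitrarily close to $\sqrt2$. In this regime the optimal anytime constant lies between $1$ and $\sqrt2$, and our results do not determine it.
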